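\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\N}[1]{\|#1\|_2}
\newcommand{\cons}[1]{x_\alpha^{\CE}(#1)}
\newcommand{\xc}[1]{x^{\mathrm{CBO}}_{#1}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{{\huge Jensen is All You Need?}\\[0.3em]
\Large A Short Proof that Consensus-Based Optimization is a\\
Stochastic Relaxation of Gradient Descent}
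\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Riedl, Klock, Geldhauser and Fornasier showed that the consensus point of
consensus-based optimization (CBO) follows a perturbed gradient descent, with a
quantitative bound on the perturbation. We give a short, self-contained proof of
their theorem. It uses a bound on the Gibbs weights, a recursion for second
moments and one application of Markov's inequality, and it involves neither
auxiliary schemes nor the Laplace principle. The hypotheses are weaker than the
original ones, the constants are explicit, and the sampling error $N^{-1/2}$
disappears. The simplification is possible because the theorem allows an error of
the order of the gradient step size $\tau$. An example shows that this error
really occurs, and that the constants cannot depend on the objective function
alone.
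\end{abstract}

\section{Introduction}

Consensus-based optimization (CBO)~\cite{pinnau,cjlz} minimizes a function
$\CE:\bbR^d\to\bbR$ using only its values. A population of particles is drawn
towards a weighted average of their positions, the consensus point, and is
perturbed by noise. The convergence of the method has been studied through
mean-field limits~\cite{cctt,fkr,ghv} and directly for finitely many
particles~\cite{hjk,khjk}. Riedl, Klock, Geldhauser and Fornasier~\cite{rkgf}
related it to gradient descent (GD). Their main result,
\cite[Theorem~3.1]{rkgf}, writes each step of the consensus point as a GD step of
size $\tau$ plus a random perturbation, and bounds the perturbation in terms of
the parameters of the method.

The proof in~\cite{rkgf}, which is the only one we know of, passes through three
intermediate iterations: CBO with a modified drift, the consensus hopping (CH)
scheme, and a proximal version of the latter. Comparing them requires fourth
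moment bounds based on the Burkholder--Davis--Gundy inequality, Wasserstein
stability of the consensus point, stability of CBO with respect to its
parameters, a Monte Carlo estimate, and the quantitative Laplace principle
of~\cite{fkr}. The last of the three comparisons is now well understood. Building
on~\cite{ohf}, Morales, P\'erez-Aros and Vilches~\cite{mpv} use integration by
parts to obtain a sharp rate for the distance between a CH step and a proximal
step. Their estimate can replace the Laplace principle, but it leaves the
comparison of CBO with CH untouched. Another derivation of CH, which starts from
a variant of CBO with nonvanishing noise, is given in~\cite{fhkm}.

\paragraph{Contributions}
We prove the theorem without any intermediate iteration
(Theorem~\ref{thm:main}). The bound to be proved contains a term $\CO(\tau)$, and
on bounded sets the GD step is itself $\CO(\tau)$. It is therefore enough to show
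that the consensus point stays bounded and takes short steps. Both facts follow
by centering the new particles at the old consensus point. The argument needs
neither $L$-smoothness nor semi-convexity, and it uses two moments of the initial
distribution instead of four. We also show that the term $\CO(\tau)$, whose
removal is conjectured in~\cite{rkgf}, reflects a real error
(Proposition~\ref{prop:tau}), and that the constants cannot be uniform in all
parameters (Proposition~\ref{prop:uniform}).

The individual estimates are of a familiar kind, and we prove them in full.
Bounds on Gibbs weights and weighted moments as in Lemma~\ref{lem:weights} go
back to Carrillo, Choi, Totzeck and Tse~\cite[Section~3]{cctt}; see also
\cite[Appendix~A]{ghv}. The multiplicative form of the update and the factor
$\theta^2$ in Lemma~\ref{lem:moments} appear in the work of Ha, Jin and
Kim~\cite[Lemmas~2.1 and~3.1]{hjk} on particles driven by a common noise. What we
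add is the observation that these estimates already imply the theorem
of~\cite{rkgf}.

\paragraph{Organization}
Section~\ref{sec:assumptions} lists the hypotheses. Section~\ref{sec:main}
introduces the method, states the theorem and compares it with the original
formulation. The whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:sharp} contains the two lower bounds, on which the proof does
not depend, and Section~\ref{sec:conclusions} concludes.

\paragraph{Notation}
The Euclidean norm is $\N{\cdot}$, and $(x)_j$ is the $j$-th coordinate of a
vector $x$. By $\CP_p(\bbR^d)$ we mean the probability measures with finite
$p$-th moment.

\section{Conditions on the objective function}\label{sec:assumptions}

We keep the first three conditions of~\cite{rkgf}, with the same labels and
constants.

\begin{assumption}
The objective $\CE:\bbR^d\to\bbR$ has the following properties.
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
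\item\label{A1} The infimum $\underline\CE:=\inf\CE$ is attained.
\item\label{A2} There are $C_1,C_2>0$ such that, for all $x,x'\in\bbR^d$,
\begin{align}
|\CE(x)-\CE(x')|&\le C_1(1+\N{x}+\N{x'})\N{x-x'},\label{eq:lip}\\
\CE(x)-\underline\CE&\le C_2(1+\N{x}^2).\label{eq:growth}
\end{align}
\item\label{A3} Either $\overline\CE:=\sup\CE<\infty$ (the bounded case), or
there are $C_3,C_4>0$ such that $\CE(x)-\underline\CE\ge C_3\N{x}^2$ whenever
$\N{x}\ge C_4$ (the coercive case).
\end{enumerate}
\end{assumption}

If $\CE$ is differentiable, letting $x'\to x$ in~\eqref{eq:lip} gives
\begin{equation}\label{eq:grad}
\N{\nabla\CE(x)}\le C_1(1+2\N{x}).
\end{equation}
This is all we shall need to know about the gradient.

\section{The CBO scheme and the main result}\label{sec:main}

Fix integers $N,K\ge1$ and parameters $\alpha,\lambda,\sigma,\Delta t>0$. The
consensus point of an empirical measure $\varrho=\avg\delta_{z^i}$ is
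\[
\cons{\varrho}:=\frac{\sum_{i=1}^N z^i\,e^{-\alpha\CE(z^i)}}
{\sum_{i=1}^N e^{-\alpha\CE(z^i)}}.
\]
The particles start from i.i.d.\ positions $X_0^1,\dots,X_0^N\sim\rho_0$. With
$\widehat\rho^N_k:=\avg\delta_{X_k^i}$ and $m_k:=\cons{\widehat\rho^N_k}$, they
evolve for $k=1,\dots,K$ by
\begin{equation}\label{eq:dynamics}
X_k^i=X_{k-1}^i-\Delta t\,\lambda\,(X_{k-1}^i-m_{k-1})
+\sigma\operatorname{diag}(X_{k-1}^i-m_{k-1})\,B_k^i,
\end{equation}
where the $B_k^i\sim\mathcal N(0,\Delta t\,\mathrm{Id})$ are independent of each
other and of the initial positions. The \emph{CBO scheme} is the sequence
$\xc{k}:=m_k$ for $k\ge1$, started at $\xc{0}:=x_0$. The definition
in~\cite{rkgf} takes $x_0\sim\rho_0$, whereas the auxiliary CBO scheme in its
proof treats $x_0$ as the initial consensus point. We cover both initializations:
\begin{equation}\label{eq:init}
x_0\sim\rho_0\ \text{ (coupled arbitrarily with the particles)}
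\qquad\text{or}\qquad x_0=m_0.
\end{equation}
Given a step size $\tau>0$, the perturbation $g_k$ is defined by
\begin{equation}\label{eq:gk}
\xc{k}=\xc{k-1}-\tau\nabla\CE(\xc{k-1})+g_k.
\end{equation}

Theorem~3.1 of~\cite{rkgf} concerns objectives that satisfy
\ref{A1}--\ref{A3} and are in addition $L$-smooth and $\Lambda$-convex. It asserts
that, if $\alpha\gtrsim\frac1\tau d\log d$, and $\tau<1/(-2\Lambda)$ in case
$\Lambda<0$, then for each $k=1,\dots,K$, with high probability,
\begin{equation}\label{eq:original}
\N{g_k}=\CO\big(|\lambda-1/\Delta t|+\sigma\sqrt{\Delta t}
+\sqrt{\tau/\alpha}+N^{-1/2}\big)+\CO(\tau).
\end{equation}
The precise meaning is supplied by \cite[Section~5.2 and Appendix~B]{rkgf}. There
$\rho_0\in\CP_4(\bbR^d)$, and the condition on $\alpha$ stands for an explicit
lower bound that implies $\alpha\tau\ge1$. Both hidden constants are independent
of $N$. They depend on $\CE$, on the failure probability and, directly or through
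a moment bound, on $\alpha,\lambda,\sigma,\Delta t,d,K$ and $\rho_0$.

Our constants are the following. Put
\[
\theta:=\sqrt{(1-\lambda\Delta t)^2+\sigma^2\Delta t},\qquad
b:=\begin{cases}
e^{\alpha(\overline\CE-\underline\CE)}&\text{in the bounded case},\\
1+C_4^2+C_2/C_3&\text{in the coercive case},
\end{cases}
\]
and, for a failure probability $\delta\in(0,1)$,
\[
\mu:=1+\int\N{x}^2\,d\rho_0(x),\quad
q:=2b(1+4\theta^2),\quad
R:=\sqrt{8\mu q^K/\delta},\quad
\kappa:=\min\big\{\sqrt N,\,e^{\alpha C_2R^2/2}\big\}.
\]
Note that $\theta>0$, $q\ge2b\ge2$ and $R\ge1$.

\begin{theorem}[CBO relaxes GD, with explicit constants]\label{thm:main}
Let $\CE\in\mathcal C^1(\bbR^d)$ satisfy \ref{A1}--\ref{A3}, let
$\rho_0\in\CP_2(\bbR^d)$, $\tau>0$ and $\delta\in(0,1)$, and let $x_0$ be as
in~\eqref{eq:init}. With probability at least $1-\delta$, simultaneously for all
$k=1,\dots,K$,
\begin{align}
\N{m_k-m_{k-1}}&\le\kappa R\,\theta,\label{eq:step}\\
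\N{g_k}&\le\kappa R\,\theta+3C_1R\,\tau
+\mathbf 1_{\{k=1\}}\N{m_0-x_0}.\label{eq:explicit}
\end{align}
If $\alpha\tau\ge1$, then on the same event and for the same $k$,
\begin{equation}\label{eq:main}
\N{g_k}\le A\big(|\lambda-1/\Delta t|+\sigma\sqrt{\Delta t}
+\sqrt{\tau/\alpha}\big)+3C_1R\,\tau,
\end{equation}
where $A:=R\max\{2\alpha,\,(1+\Delta t)e^{\alpha C_2R^2/2}\}$. In particular,
\eqref{eq:original} holds.
\end{theorem}

The constants $A$ and $3C_1R$ depend on no quantity on which their counterparts
in~\cite{rkgf} do not. They are independent of $N$ and $\tau$, they stay bounded
as $\lambda\to1/\Delta t$ and $\sigma\to0$, and they involve $d$ only through
$\mu$ and the constants of $\CE$. An exponential factor like the one in $A$ also
enters the original constant, through the stability estimate in
\cite[Appendix~C.1]{rkgf}. By Proposition~\ref{prop:uniform}, a bound that is
uniform in $N$ has to depend on $\alpha$.

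\begin{remark}[The first step]
The term $\sqrt{\tau/\alpha}$ and the condition $\alpha\tau\ge1$ are needed only
when $k=1$ and $x_0\ne m_0$. If $x_0$ is an independent sample from $\rho_0$, the
offset $m_0-x_0$ is in general not small, and \eqref{eq:main} accommodates it only
because $A$ depends on $\alpha$. This is why \eqref{eq:explicit} displays the
offset separately.
\end{remark}

\begin{remark}[The coefficient of $\tau$]
In the coercive case $3C_1R$ does not depend on $\alpha$. In the bounded case, if
$\CE$ is $L$-smooth as in~\cite{rkgf}, it may be replaced by
$(2L(\overline\CE-\underline\CE))^{1/2}$, which does not depend on $\alpha$
either. Indeed, $3C_1R$ enters only as a bound for the gradient, and
$\underline\CE\le\CE(x-\nabla\CE(x)/L)\le\overline\CE-\N{\nabla\CE(x)}^2/(2L)$.
\end{remark}

\section{The consensus point stays bounded and takes short steps}
\label{sec:proof}

Seen from the old consensus point $m_{k-1}$, the update~\eqref{eq:dynamics}
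multiplies each coordinate of each particle by a random factor with mean square
$\theta^2$. The new particles are therefore at a root mean square distance of
order $\theta$ from $m_{k-1}$. Since the Gibbs weights are bounded, their
weighted average $m_k$ is also within distance of order $\theta$. To make this
precise, we follow the two quantities
\[
M_k:=1+\avg\N{X_k^i}^2\qquad\text{and}\qquad U_k:=\avg\N{X_k^i-m_{k-1}}^2.
\]

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemmas~\ref{lem:weights} and~\ref{lem:moments} below give, for $k=1,\dots,K$,
\begin{gather}
\N{m_k-m_{k-1}}^2\le\min\{N,e^{\alpha C_2M_k}\}\,U_k,\label{eq:tool1}\\
\bbE M_k\le\mu q^k,\qquad
\bbE\N{m_{k-1}}^2\le b\mu q^{k-1},\qquad
\bbE U_k\le4b\theta^2\mu q^{k-1}.\label{eq:tool2}
\end{gather}
Consider the random variable
\[
S:=\N{x_0}^2+\sum_{k=1}^K\big(M_k+\N{m_{k-1}}^2+\theta^{-2}U_k\big).
\]
By~\eqref{eq:tool2} and $b\le q/2$, the $k$-th summand has expectation at most
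$(q+5b)\mu q^{k-1}\le\frac72\mu q^k$. Moreover $\sum_{k=1}^Kq^k\le2q^K$, and
$\bbE\N{x_0}^2\le b\mu\le\mu q^K$ for both initializations. Hence
$\bbE S\le8\mu q^K=\delta R^2$, and by Markov's inequality the event
$\{S\le R^2\}$ has probability at least $1-\delta$.

On this event $M_k\le R^2$ and $U_k\le\theta^2R^2$, so \eqref{eq:tool1} yields
\eqref{eq:step}. Also $x_0,m_0,\dots,m_{K-1}$ have norm at most $R$, so
$\N{\nabla\CE(\xc{k-1})}\le3C_1R$ by~\eqref{eq:grad}. Now \eqref{eq:explicit}
follows from the triangle inequality, because \eqref{eq:gk} reads
\[
g_k=(m_k-m_{k-1})+\tau\nabla\CE(\xc{k-1})+\mathbf 1_{\{k=1\}}(m_0-x_0).
\]
Finally, $\theta\le\Delta t\,|\lambda-1/\Delta t|+\sigma\sqrt{\Delta t}$, and if
$\alpha\tau\ge1$, then $\N{m_0-x_0}\le2R\le2\alpha R\sqrt{\tau/\alpha}$.
Inserting these two bounds into~\eqref{eq:explicit} gives~\eqref{eq:main}.
\end{proof}

\subsection{Technical details: weights and second moments}

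\textbf{No particle carries too much weight.}
The first lemma is deterministic. With $\varrho=\widehat\rho^N_k$ and
$y=m_{k-1}$, its first inequality is~\eqref{eq:tool1}.

\begin{lemma}[Gibbs weights]\label{lem:weights}
Let $\CE$ satisfy \ref{A1}--\ref{A3}, let $\varrho=\avg\delta_{z^i}$, and put
$M:=1+\avg\N{z^i}^2$. Then, for every $y\in\bbR^d$,
\begin{align}
\N{\cons{\varrho}-y}^2&\le\min\{N,e^{\alpha C_2M}\}\,\avg\N{z^i-y}^2,
\label{eq:w1}\\
1+\N{\cons{\varrho}}^2&\le bM.\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
Let $f_i:=\CE(z^i)-\underline\CE\ge0$ and $\bar f:=\avg f_i$, so that
$\bar f\le C_2M$ by~\eqref{eq:growth}. Put $Z:=\avg e^{-\alpha f_i}$ and
$w_i:=e^{-\alpha f_i}/Z$. Then $\avg w_i=1$ and $\cons{\varrho}=\avg w_iz^i$.
Jensen's inequality gives $Z\ge e^{-\alpha\bar f}$, and so
$w_i\le\min\{N,e^{\alpha\bar f}\}$. By Jensen's inequality again,
\begin{equation}\label{eq:jensen}
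\N{\cons{\varrho}-y}^2\le\avg w_i\N{z^i-y}^2
\le\min\{N,e^{\alpha\bar f}\}\,\avg\N{z^i-y}^2.
\end{equation}
This proves~\eqref{eq:w1}. In the bounded case $1\le e^{\alpha\bar f}\le b$, so
the choice $y=0$ proves~\eqref{eq:w2} as well.

In the coercive case write $Z=e^{-\alpha t}$. Then $w_i=e^{-\alpha(f_i-t)}$, and
hence $(f_i-t)(w_i-1)\le0$. Averaging over $i$ gives $\avg w_if_i\le\bar f$,
which is an instance of Chebyshev's sum inequality. Since
$\N{z^i}^2\le C_4^2+f_i/C_3$ by~\ref{A3}, the first inequality
in~\eqref{eq:jensen} with $y=0$ yields
$1+\N{\cons{\varrho}}^2\le1+C_4^2+C_2M/C_3\le bM$.
\end{proof}

\noindent\textbf{One step multiplies mean square distances by $\theta^2$.}
The second lemma is the only part of the proof that uses the dynamics.

\begin{lemma}[Second moments]\label{lem:moments}
Let $\CE$ satisfy \ref{A1}--\ref{A3} and let $\rho_0\in\CP_2(\bbR^d)$. Then
\eqref{eq:tool2} holds for $k=1,\dots,K$.
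\end{lemma}

\begin{proof}
Subtracting $m_{k-1}$ from both sides of~\eqref{eq:dynamics} gives, for every
coordinate $j$,
\[
(X_k^i-m_{k-1})_j
=\big(1-\lambda\Delta t+\sigma(B_k^i)_j\big)\,(X_{k-1}^i-m_{k-1})_j.
\]
The two factors are independent, and the first has second moment $\theta^2$.
Using~\eqref{eq:w2} and $b\ge1$, we obtain
\[
\bbE U_k=\theta^2\,\bbE\,\avg\N{X_{k-1}^i-m_{k-1}}^2
\le2\theta^2\,\bbE\big(M_{k-1}+\N{m_{k-1}}^2\big)
\le4b\theta^2\,\bbE M_{k-1}.
\]
Furthermore $M_k\le1+2\N{m_{k-1}}^2+2U_k\le2bM_{k-1}+2U_k$, so that
$\bbE M_k\le q\,\bbE M_{k-1}$. As $\bbE M_0=\mu$, induction gives
$\bbE M_k\le\mu q^k$ for all $k\ge0$. The other two bounds now follow
from~\eqref{eq:w2} and the last display.
\end{proof}

\section{Two natural strengthenings of the theorem fail}\label{sec:sharp}

Our proof estimates the CBO step and the GD step separately, so one may ask
whether it misses a cancellation between them. In general it does not. Throughout
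this section we take
\begin{equation}\label{eq:example}
d=1,\qquad\CE(x)=x^2/2,\qquad\rho_0=\mathrm{Unif}[1,2],\qquad\lambda=1/\Delta t,
\end{equation}
with $\Delta t$ fixed, so that $\theta=\sigma\sqrt{\Delta t}$. This objective and
this initial distribution satisfy all hypotheses of \cite[Theorem~3.1]{rkgf}. For
both initializations, $x_0$ and $m_0$ lie in $[1,2]$ almost surely.

\begin{proposition}[An error of order $\tau$ occurs]\label{prop:tau}
In the setting~\eqref{eq:example}, fix $\alpha,\tau>0$, $K\ge2$ and
$\delta\in(0,1)$. There is $\theta_0>0$ such that, for all $\theta\le\theta_0$
and all $N$, with probability at least $1-\delta$ we have $g_k\ge\tau/2$ for
$k=2,\dots,K$.
\end{proposition}

\begin{proof}
By~\eqref{eq:step} there is a constant $C$, independent of $N$ and of
$\theta\le1$, such that with probability at least $1-\delta$ we have
$|m_k-m_{k-1}|\le C\theta$ for $k=1,\dots,K$. Then $m_{k-1}\ge1-KC\theta$, and
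for $k\ge2$,
\[
g_k=m_k-m_{k-1}+\tau m_{k-1}\ge\tau-(1+\tau K)C\theta.
\]
The right-hand side is at least $\tau/2$ for small $\theta$.
\end{proof}

Suppose that a bound
$|g_2|\le C(\alpha,\tau)(\theta+N^{-1/2})+r(\alpha,\tau)$ holds with probability
greater than $1/2$ for all $\theta\le1$ and all $N$. Taking $\delta=1/2$ and
letting $\theta\to0$ and $N\to\infty$, we find $r(\alpha,\tau)\ge\tau/2$. Thus the
terms $\CO(\sqrt{\tau/\alpha})+\CO(\tau)$ in~\eqref{eq:original} cannot be
replaced by anything that vanishes as $\alpha\to\infty$ for fixed $\tau$. In this
sense the removal of $\CO(\tau)$ conjectured in \cite[Section~3]{rkgf} is
impossible.\footnote{If the coefficient of $\sqrt{\tau/\alpha}$ may grow with
$\alpha$, the term can be removed formally, since
$\tau\le\sqrt\alpha\,\sqrt{\tau/\alpha}$ for $\tau\le1$. This does not improve
the bound.} The mechanism is the premature collapse of the particles, a known
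feature of CBO; see \cite[Section~1.1]{fhkm}. The proposition does not concern
the CH scheme, whose sampling variance is fixed.

\begin{proposition}[The constants are not uniform in both $\alpha$ and $N$]
\label{prop:uniform}
In the setting~\eqref{eq:example}, fix $\theta>0$ and $\tau\in(0,1/4]$, and let
$\alpha=N$. Then, for both initializations, $\bbP(|g_1|\ge1/2)\to1$ as
$N\to\infty$.
\end{proposition}

\begin{proof}
With probability tending to one, each of the intervals $[1,\frac54]$ and
$[\frac74,2]$ contains at least $N/5$ initial particles. One of the two intervals
has distance at least $\frac14$ from $m_0$. Given the initial positions, the
particles from that interval move to independent Gaussian points with mean
$m_0\in[1,2]$ and standard deviations in $[\theta/4,\theta]$. Each of them lands
in $[-\frac18,\frac18]$ with probability at least some $p(\theta)>0$. So, with
probability tending to one, $|X_1^\ell|\le\frac18$ for some $\ell$.

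On this event, a particle at distance $s$ from the origin has coefficient at most
$e^{-N(s^2-1/64)/2}$ in the convex combination defining $m_1$. Treating the
particles with $s<\frac15$ and $s\ge\frac15$ separately, we get
\[
|m_1|\le\tfrac15+N\sup_{s\ge1/5}s\,e^{-N(s^2-1/64)/2}\le\tfrac14
\]
for large $N$, since for $N\ge25$ the supremum is attained at $s=\frac15$.
Therefore $|g_1|=|m_1-(1-\tau)x_0|\ge\frac34-\frac14=\frac12$.
\end{proof}

If the constants in~\eqref{eq:original} depended only on $\CE$, $\rho_0$, $K$,
$\Delta t$ and the failure probability, the bound would tend to
$\CO(\theta+\tau)$ along this sequence. For small $\theta$ and $\tau$ this
contradicts the proposition. The dependence on $\alpha$, both in~\cite{rkgf} and
in~\eqref{eq:main}, is thus not a defect of either proof. By~\eqref{eq:explicit}
and $\kappa\le\sqrt N$, in the coercive case with $x_0=m_0$ it can be exchanged
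for a dependence on $N$.

\section{Conclusions}\label{sec:conclusions}

The estimate~\eqref{eq:original} follows from two elementary properties of CBO:
over a finite horizon the consensus point stays bounded, and its steps are of
order $\theta$. The short proof also clarifies what the estimate says. The step
size $\tau$ does not occur in the dynamics~\eqref{eq:dynamics}, and the
perturbation can be as large as the GD step, so \eqref{eq:original} does not by
itself determine the direction in which the consensus point moves. For the CH
scheme such information is available~\cite{mpv}, with a step size equal to
$\alpha$ times the sampling variance. An analogous statement for CBO would
presumably need a step size that follows the spread of the particles.

\begin{thebibliography}{99}

\bibitem{cctt}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse.
An analytical framework for consensus-based global optimization method.
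\emph{Math. Models Methods Appl. Sci.}, 28:1037--1066, 2018.

\bibitem{cjlz}
J.~A. Carrillo, S.~Jin, L.~Li, and Y.~Zhu.
A consensus-based global optimization method for high dimensional machine
learning problems.
\emph{ESAIM Control Optim. Calc. Var.}, 27:S5, 2021.

\bibitem{fhkm}
M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina.
From consensus-based optimization to evolution strategies: Proof of global
convergence. arXiv:2602.11677, 2026.

\bibitem{fkr}
M.~Fornasier, T.~Klock, and K.~Riedl.
Consensus-based optimization methods converge globally.
\emph{SIAM J. Optim.}, 34, 2024.

\bibitem{ghv}
N.~J. Gerber, F.~Hoffmann, and U.~Vaes.
Mean-field limits for consensus-based optimization and sampling.
\emph{ESAIM Control Optim. Calc. Var.}, 31:74, 2025. arXiv:2312.07373.

\bibitem{hjk}
S.-Y. Ha, S.~Jin, and D.~Kim.
Convergence and error estimates for time-discrete consensus-based optimization
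algorithms. \emph{Numer. Math.}, 147, 2021. arXiv:2003.05086.

\bibitem{khjk}
D.~Ko, S.-Y. Ha, S.~Jin, and D.~Kim.
Convergence analysis of the discrete consensus-based optimization algorithm with
random batch interactions and heterogeneous noises. arXiv:2107.14383, 2021.

\bibitem{mpv}
D.~Morales, P.~P\'erez-Aros, and E.~Vilches.
Convergence rates for stochastic proximal and projection estimators.
arXiv:2602.06750, 2026.

\bibitem{ohf}
S.~Osher, H.~Heaton, and S.~Wu Fung.
A Hamilton--Jacobi-based proximal operator.
\emph{Proc. Natl. Acad. Sci. USA}, 120(14), 2023.

\bibitem{pinnau}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
A consensus-based model for global optimization and its mean-field limit.
\emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.

\bibitem{rkgf}
K.~Riedl, T.~Klock, C.~Geldhauser, and M.~Fornasier.
Gradient is all you need? How consensus-based optimization can be interpreted as
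a stochastic relaxation of gradient descent.
\emph{SIAM J. Math. Data Sci.}, 2026. Numbering refers to arXiv:2306.09778.

\end{thebibliography}

\end{document}
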